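# A short proof of consistency for multilabel voting forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multilabel classification, a weighted loss can give partial credit for confusing similar labels. Zhu, Shen, Jiang, and Wong state that, under such a loss, a voting forest with random midpoint splits attains the Bayes error even as the number of labels grows. This article gives a short, self-contained proof. The excess error is bounded by a quantity that is affine in the votes, and this quantity is controlled by one variance per leaf and one expected side length. The argument yields a finite-sample bound, valid for any number of trees, and weakens the condition $p^3S/n\to0$ to $p^2S/n\to0$ for $p$ labels, $S$ splits, and $n$ observations. It proves the original theorem in full when the feature dimension $q$ is bounded. When $q$ diverges, we show that the original conditions are insufficient, and that the same proof gives consistency once a term of order $\log q$ is added.

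**Keywords:** Bayes error, majority vote, midpoint splits, purely random forests, weighted loss.

## 1 Introduction

In multilabel classification, the overall error accumulates over labels. For example, a classifier that annotates images from a growing vocabulary may be consistent for each word and still have a total excess error that does not vanish. A consistency proof must therefore be quantitative. The main theoretical result of Zhu, Shen, Jiang, and Wong [12, Theorem 2] addresses this issue for a weighted random forest. In this article, we ask how little is needed to prove it.

The theory of random forests is extensive, and we review only the closest arguments. The theorem in [12] is presented as an extension of [4, 3]. The classical route in [4] applies a general theorem on partitioning rules [7, Theorem 6.1], verifies that cells shrink while their sample counts diverge, and transfers consistency from trees to their vote. That route gives no rate. The rates in [3, 9] concern the squared error of leaf averages under a uniform design, which requires a treatment of random denominators and empty leaves. For voting classifiers, [8] derives finite-sample rates using estimates on the height of a random tree. More recently, [2] obtains pointwise bounds from deviation inequalities for cell diameters and counts, and [5] gives elementary consistency proofs for honest regression forests. The appendix of [12] was not available to us, so our comparison is with these arguments.

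This article makes three contributions. First, we prove the theorem in three short steps that use only the Jensen and Cauchy–Schwarz inequalities. The proof never estimates the regression function, so it needs no leaf counts, no separate case for empty leaves, no tail bounds, and no general consistency theorem. Second, we obtain an explicit bound that covers the trees of both [4] and [3] and saves a factor of $p$ in the sample size. Third, we examine the case of a diverging feature dimension, which the discussion in [12] permits. There the statement is false as printed. We give a counterexample, a corrected condition, and a setting in which no correction is needed.

The ingredients have precedents. Our first step is the comparison between the 0–1 and hinge losses [11], and the linearity of the hinge loss on $[-1,1]$ is used for aggregation in [10]. Signed cell sums appear in the analysis of histogram rules [7, Chapter 9] and [6]. Moments of side lengths are computed in [1, 3], and the first moment for complete midpoint trees is used in [9]. The simplification comes from combining these ideas so that every estimate is made directly in expectation.

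Section 2 recalls the loss, and Section 3 describes the forest. Section 4 states the results, whose proofs are collected in the appendix.

## 2 Weighted multilabel classification

Let $(\boldsymbol X,\boldsymbol Y)$ take values in $[0,1]^q\times\{-1,1\}^p$, and let $\mu$ be the distribution of $\boldsymbol X$. The training data $(\boldsymbol X^i,\boldsymbol Y^i)_{i=1}^n$ are independent copies of this pair. The distribution, the dimensions, and all tuning parameters may depend on $n$.

Given nonnegative weight matrices $\boldsymbol W_\pm=(w_{\pm lk})$, define, as in [12],
$$
\delta_k(\boldsymbol y)=\sum_{l:y_l=1}w_{-lk}-\sum_{l:y_l=-1}w_{+lk},\qquad f_k^\star(\boldsymbol x)=\mathbb E\big(\delta_k(\boldsymbol Y)\mid \boldsymbol X=\boldsymbol x\big);\quad k=1,\dots,p.
$$
Write $M_k=\max_{\boldsymbol y}|\delta_k(\boldsymbol y)|$ and $M=\sum_kM_k$. Under the normalization of [12, Section 2.1], the rows or the columns of each weight matrix sum to one, and hence $M\le 2p$.

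A decision function $\boldsymbol g=(g_1,\dots,g_p)^\top$ predicts label $k$ by $\operatorname{Sign}(g_k)$, where $\operatorname{Sign}(0)=1$. Its generalization error is
$$
\operatorname{Err}(\boldsymbol g)=\sum_{k=1}^p\mathbb E\Big\{|\delta_k(\boldsymbol Y)|\,\mathbb I\big(\delta_k(\boldsymbol Y)\operatorname{Sign}(g_k(\boldsymbol X))<0\big)\Big\}.
$$
For $s=\pm1$, we have $|\delta|\,\mathbb I(\delta s<0)=(|\delta|-\delta s)/2$. Conditioning on $\boldsymbol X$ therefore gives
$$
\operatorname{Err}(\boldsymbol g)-\operatorname{Err}(\boldsymbol f^\star)=\sum_{k=1}^p\frac12\int\big(|f_k^\star|-f_k^\star\operatorname{Sign}(g_k)\big)\,d\mu\ \ge 0. \tag{1}
$$
Thus $\operatorname{Err}(\boldsymbol f^\star)$ is the Bayes error. A classifier $\widehat{\boldsymbol f}$ is *consistent* if $\mathbb E\operatorname{Err}(\widehat{\boldsymbol f})-\operatorname{Err}(\boldsymbol f^\star)\to0$, where the expectation is over the data and any randomization. Since the excess error is nonnegative, it then also tends to zero in probability.

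## 3 Methods

### 3.1 Random partitions

A tree is grown from the root $[0,1]^q$, independently of the data. To split a leaf, we draw coordinate $j$ with probability $p_{nj}$ and halve the corresponding side. Put $\rho=\min_{j}p_{nj}$. After $S\ge1$ splits, there are $S+1$ leaves.

The two models cited in [12] differ in which leaves are split, and we treat both. Growth proceeds in rounds $t=1,\dots,T$, and $\theta_t$ denotes the conditional probability that a given current leaf is split in round $t$.

* *Random-leaf trees* [4]. Each round splits one uniformly chosen leaf, so $\theta_t=1/t$ and $T=S$.
* *Complete trees* [3]. Each round splits every leaf, so $\theta_t=1$ and $2^T=S+1$.

In both models,
$$
\log(S+1)\le\sum_{t=1}^T\theta_t\le\log_2(S+1), \tag{2}
$$
because $\prod_t(1+\theta_t)=S+1$ and $\log(1+\theta)\le\theta\le\log_2(1+\theta)$ on $[0,1]$.

### 3.2 Weighted voting

For label $k$ and a leaf $A$, let
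$$
\nu_{nk}(A)=\frac1n\sum_{i=1}^n\delta_k(\boldsymbol Y^i)\,\mathbb I(\boldsymbol X^i\in A).
$$
A tree classifier takes the value $\operatorname{Sign}(\nu_{nk}(A))$ on $A$, which minimizes the weighted training error on that leaf. The voting forest averages $B$ such classifiers:
$$
\widehat f_k^{(B)}=\frac1B\sum_{b=1}^B\widehat f_{kb};\quad k=1,\dots,p.
$$
The trees are independent in [12], although our proofs do not require this.

## 4 Learning theory

### 4.1 Recovery of the Bayes error

Assume that, for a constant $L$ not depending on $p$, $q$, or $n$,
$$
\max_{1\le k\le p}|f_k^\star(\boldsymbol x)-f_k^\star(\boldsymbol x')|\le L\|\boldsymbol x-\boldsymbol x'\|_2;\quad \boldsymbol x,\boldsymbol x'\in[0,1]^q. \tag{3}
$$
Theorem 2 of [12] asserts that the voting forest is consistent under (3) when
$$
S\to\infty,\qquad \frac{p^3S}{n}\to0,\qquad \rho\log S-2\log p\to\infty. \tag{4}
$$
Our main result is a finite-sample form of this assertion.

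**Theorem 1** *(Excess error of the voting forest) Assume (3). For either tree model, any distribution $\mu$ on $[0,1]^q$, and any $B\ge1$,*
$$
\mathbb E\operatorname{Err}(\widehat{\boldsymbol f}^{(B)})-\operatorname{Err}(\boldsymbol f^\star)\le Lpq\,(S+1)^{-\rho/2}+M\sqrt{\frac{S+1}{n}}. \tag{5}
$$
*In particular, for normalized weights, the forest is consistent if*
$$
\frac{p^2S}{n}\to0\qquad\text{and}\qquad\rho\log S-2\log(pq)\to\infty. \tag{6}
$$

When $q$ is bounded, (4) implies (6). Hence Theorem 1 contains the theorem of [12] in this case, with $p$, $B$, and the $p_{nj}$ all free to vary with $n$. Under (4), the normalization can even be relaxed to $M=O(p^{3/2})$.

The short argument also gives a rate. For fixed $p$ and $q$, the choices $p_{nj}=1/q$ and $S\asymp n^{q/(q+1)}$ make (5) of order $n^{-1/(2q+2)}$. By comparison, the rate reported in [8] for pure random forests with midpoint splits is $n^{-1/(3.87q+2)}$. We make no claim of optimality.

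The trees in [3] report leaf averages instead of votes. The next result covers that reading of the forest as well.

**Proposition 1** *(Leaf averages) Suppose that each tree reports the average of $\delta_k(\boldsymbol Y^i)$ over its leaf, and zero on an empty leaf. Then Theorem 1 holds with $2M$ in place of $M$.*

### 4.2 Diverging feature dimension

The results of this section are not used in proving Theorem 1. They explain the term $\log q$ in (6), which is absent from (4). The first shows that a term of this order is necessary.

**Proposition 2** *(Failure of (4) for diverging $q$) Fix $p\ge1$ and let $\boldsymbol W_\pm=\boldsymbol I$. There are sequences $q\to\infty$ and $S\to\infty$, with $p_{nj}=1/q$, and distributions for which $\boldsymbol X$ has support exactly $[0,1]^q$, such that (3) holds with $L=2$, (4) holds, and $\rho\log S\sim(\log q)/22$, while*
$$
\liminf_{n\to\infty}\Big\{\mathbb E\operatorname{Err}(\widehat{\boldsymbol f}^{(B)})-\operatorname{Err}(\boldsymbol f^\star)\Big\}\ge \frac p5.
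$$
*This holds for both tree models, for votes and leaf averages, and for every sequence $B$.*

The example has a nonuniform design. In the setting of the rate results of [3], the original conditions do suffice.

**Proposition 3** *(Uniform design) If $\mu$ is uniform on $[0,1]^q$ and the trees are complete, then the factor $q$ can be deleted from the bounds of Theorem 1 and Proposition 1. For normalized weights, (3) and (4) then imply consistency even if $q\to\infty$.*

## Appendix: Technical proofs

**Proof of Theorem 1.** Fix $k$, and write $f=f_k^\star$ and $\nu_n=\nu_{nk}$.

*Step 1: From the forest to a tree.* For real $a$ and $|u|\le1$,
$$
\tfrac12\big(|a|-a\operatorname{Sign}(u)\big)\le|a|-au.
$$
Indeed, the right side is nonnegative, and if the left side is nonzero, then it equals $|a|$ and $au\le0$. Taking $a=f$ and $u=\widehat f_k^{(B)}$ bounds the $k$th term of (1) by $B^{-1}\sum_b\int(|f|-f\widehat f_{kb})\,d\mu$. It thus suffices to bound $\mathbb E\int(|f|-fh)\,d\mu$ for a single tree classifier $h$.

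*Step 2: One leaf.* Condition on the partition. For a leaf $A$, let $h_A$ be its vote, let $\ell(A)$ be the sum of its $q$ side lengths, and let $\nu(A)=\int_Af\,d\mu$. By (3), $f$ differs on $A$ from its mean over $A$ by at most $L\ell(A)$, so
$$
\int_A|f|\,d\mu\le|\nu(A)|+L\mu(A)\ell(A). \tag{7}
$$
The sample mean $\nu_n(A)$ has expectation $\nu(A)$ and variance at most $M_k^2\mu(A)/n$. In particular, $|\nu(A)|\le\mathbb E|\nu_n(A)|=\mathbb E\{h_A\nu_n(A)\}$. Therefore
$$
\begin{aligned}
\mathbb E\int_A(|f|-fh)\,d\mu&\le L\mu(A)\ell(A)+\mathbb E\big\{h_A\big(\nu_n(A)-\nu(A)\big)\big\}\\
&\le L\mu(A)\ell(A)+M_k\sqrt{\mu(A)/n}.
\end{aligned} \tag{8}
$$

*Step 3: Summing over leaves.* By Cauchy–Schwarz, $\sum_A\sqrt{\mu(A)}\le\sqrt{S+1}$. Also, $\sum_A\mu(A)\ell(A)=\int\ell(A_{\boldsymbol x})\,\mu(d\boldsymbol x)$, where $A_{\boldsymbol x}$ is the leaf containing $\boldsymbol x$. In round $t$, each side of the cell containing $\boldsymbol x$ is halved with conditional probability at least $\rho\theta_t$. Hence, by (2),
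$$
\mathbb E\,\ell(A_{\boldsymbol x})\le q\prod_{t=1}^T\Big(1-\frac{\rho\theta_t}2\Big)\le q\,(S+1)^{-\rho/2}.
$$
Summing (8) over the leaves, averaging over the partition, and summing over $k$ gives (5). If $M\le2p$, both terms of (5) tend to zero under (6). $\square$

In the remaining proofs, $\bar f_A=\nu(A)/\mu(A)$, and leaves with $\mu(A)=0$ are ignored.

**Proof of Proposition 1.** In Step 1, use $\frac12(|a|-a\operatorname{Sign}(u))\le|a-u|$, which holds for all real $u$. The right side is convex in $u$, so it again suffices to consider one tree. Let $v_A$ be its value on $A$, and let $\mu_n$ be the empirical distribution of the features. Then $|v_A|\le M_k$ and $\nu_n(A)=\mu_n(A)v_A$, including on empty leaves. Hence
$$
\int_A|f-v_A|\,d\mu\le\int_A|f-\bar f_A|\,d\mu+|\nu(A)-\nu_n(A)|+M_k|\mu_n(A)-\mu(A)|. \tag{9}
$$
The first term is at most $L\mu(A)\ell(A)$. Given the partition, each of the other two has expectation at most $M_k\sqrt{\mu(A)/n}$. Step 3 completes the proof. $\square$

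**Proof of Proposition 2.** For an integer $m\ge1$, set $r=11m$, $q=4^r$, and $S=2^{mq}-1$. For large $n$, take the largest $m$ with $S^2\le n$. Then $m\to\infty$, $S/n\to0$, and $\rho\log S\sim m\log2=(\log q)/22$, so (4) holds.

Let $\boldsymbol z=(2^{-r},\dots,2^{-r})^\top$, so that $\|\boldsymbol z\|_2=1$. Let $\boldsymbol X$ equal $\boldsymbol 0$ with probability $1/5$, equal $\boldsymbol z$ with probability $3/5$, and otherwise be uniform on the cube. Take $Y_1=\dots=Y_p$ with
$$
\mathbb E(Y_k\mid\boldsymbol X=\boldsymbol x)=2\min(\|\boldsymbol x\|_2,1)-1.
$$
Since $\delta_k(\boldsymbol Y)=Y_k$, condition (3) holds with $L=2$. The labels equal $-1$ at $\boldsymbol 0$ and $+1$ at $\boldsymbol z$.

In one tree, let $K_j$ count the splits along coordinate $j$ of the cell containing $\boldsymbol 0$. By (2),
$$
\mathbb E\,8^{K_j}=\prod_t(1+7\theta_t/q)\le e^{7m}.
$$
The tree separates $\boldsymbol 0$ from $\boldsymbol z$ only if some $K_j\ge r$. This event has probability at most $q\,8^{-r}e^{7m}=(e^7/2^{11})^m$, which tends to zero. By Markov's inequality, the fraction of separating trees for label $k$ is below $1/11$ with probability tending to one, uniformly in $B$.

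With probability tending to one, at least $55\%$ of the sample points also equal $\boldsymbol z$. Every leaf containing $\boldsymbol z$ then has vote $1$ and average at least $1/10$. No tree reports a value below $-1$, so on these two events,
$$
\widehat f_k^{(B)}(\boldsymbol 0)>\frac{10}{11}\cdot\frac1{10}-\frac1{11}=0.
$$
The point $\boldsymbol 0$ then contributes $1/5$ to the $k$th term of (1). Taking expectations and summing over $k$ proves the claim. $\square$

**Proof of Proposition 3.** In (7), the term $L\mu(A)\ell(A)$ may be replaced by $\int_A|f-\bar f_A|\,d\mu$, which is also the first term on the right of (9). By Cauchy–Schwarz, it suffices to show that
$$
\mathbb E\sum_A\int_A(f-\bar f_A)^2\,d\boldsymbol x\le L^2(S+1)^{-\rho}. \tag{10}
$$
The classical Poincaré inequality states that, in any dimension, a Lipschitz function $u$ on the unit cube with mean $\bar u$ satisfies $\int(u-\bar u)^2\le\pi^{-2}\int\|\nabla u\|_2^2$. Rescaling to a box $A$ with sides $\ell_j(A)$ and dropping the factor $\pi^{-2}$ gives
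$$
\int_A(f-\bar f_A)^2\,d\boldsymbol x\le\sum_{j=1}^q\ell_j(A)^2\int_A(\partial_jf)^2\,d\boldsymbol x.
$$
The left side of (10) is therefore at most $\sum_j\int\mathbb E\{\ell_j(A_{\boldsymbol x})^2\}(\partial_jf)^2\,d\boldsymbol x$. For complete trees,
$$
\mathbb E\{\ell_j(A_{\boldsymbol x})^2\}=\Big(1-\frac{3p_{nj}}4\Big)^T\le2^{-\rho T}=(S+1)^{-\rho},
$$
because $3/4>\log2$. Since $\|\nabla f\|_2\le L$ almost everywhere, (10) follows. $\square$

## References

[1] S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

[2] J. Bettinger, F. Portier, and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

[3] G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research*, 13:1063–1095, 2012.

[4] G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9:2015–2033, 2008.

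[5] M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.

[6] B. C. Csáji, L. Györfi, A. Tamás, and H. Walk. On rate-optimal partitioning classification from observable and from privatised data. arXiv:2312.14889.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] W. Gao and Z.-H. Zhou. Towards convergence rate analysis of random forests for classification. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

[9] J. M. Klusowski. Sharp analysis of a simple model for random forests. In *International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:1805.02587.

[10] G. Lecué. Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, 13(4):1000–1022, 2007.

[11] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32(1):56–85, 2004.

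[12] Y. Zhu, X. Shen, H. Jiang, and W. H. Wong. Collaborative multilabel classification. *Journal of the American Statistical Association*, 118:913–924, 2023.
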